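\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\odd}{\mathrm{odd}}
\newcommand{\bfa}{\mathbf a}
\newcommand{\bfq}{\mathbf q}
\newcommand{\bfu}{\mathbf u}
\newcommand{\bfv}{\mathbf v}
\newcommand{\bfx}{\mathbf x}
\newcommand{\bfy}{\mathbf y}
\newcommand{\bfz}{\mathbf z}

\title{Mastermind with Separable Distances by Halving Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a vector $\bfy\in\{-k,\dots,k\}^n$ is hidden, and that each guess $\bfx$ from the same set is answered with a separable distance $\sum_i g_i(|y_i-x_i|)$. Fern\'andez, Woodruff, and Yasuda gave a nonadaptive polynomial time algorithm that finds $\bfy$ under a separation assumption on the $g_i$. For $\ell_p$ distances it makes $O(\min\{n,n\log(2k)/\log n\})$ queries. Their proof adapts Bshouty's Fourier-analytic detecting matrix.

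We give a short, self-contained proof of their general theorem. It rests on one observation: a detecting matrix with entries bounded by $2W$ and one with entries bounded by $W$, each with $s$ rows, merge into one with $2s$ rows and entries bounded by $W$. A single induction then gives the queries, the decoder, and the query bound.
\end{abstract}

\section{Introduction}

In \emph{Mastermind}, a codebreaker tries to identify a codemaker's secret vector by submitting guesses and learning how close each one is. The classical feedback is based on Hamming distance \cite{Chv83}. Fern\'andez, Woodruff, and Yasuda \cite{FWY19} studied the game on $\{-k,\dots,k\}^n$ with feedback given by a \emph{separable distance}
\[
    f(\bfy-\bfx)=\sum_{i=1}^n g_i(|y_i-x_i|).
\]
Their main theorem \cite[Theorem 3.4]{FWY19} assigns to each coordinate an integer $d_i$, essentially the ratio of the range to the smallest gap of the values $g_i(k-t)-g_i(k+t)$. Provided that the gaps are positive, it recovers $\bfy$ nonadaptively and in polynomial time from
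\begin{equation}\label{eqn:goal}
    O\left(\min\left\{n,\frac{\log\prod_{i=1}^n d_i}{\log n}\right\}\right)
\end{equation}
queries. This paper gives a simpler proof of that theorem.

\subsection{Previous work}

The difficulty in (\ref{eqn:goal}) is the saving of $\log n$. It comes from a \emph{detecting matrix}, a matrix $Q$ with small entries and few rows such that $Q\bfz$ determines the unknown vector $\bfz$. Here the coordinates of $\bfz$ range over finite sets of real numbers that may differ from one coordinate to the next, and decoding must be efficient.

For binary unknowns this is the coin weighing problem, for which Lindstr\"om \cite{Lin65} and Cantor and Mills \cite{CM66} gave explicit constructions. The shortest argument we know in that case is the recursion
\[
    A\longmapsto\begin{pmatrix}A&A&I\\A&-A&0\end{pmatrix}
\]
of \cite{CM66,CW79}; see \cite[Section 1.1]{MS22} for an exposition. Its decoder adds the two blocks of answers and reduces modulo $2$. This is not available for real unknowns, and the first step already fails on $\{0,1,2\}^3$, since for $A=(1)$ the kernel contains $(1,1,-2)$. Related ideas give optimal adaptive strategies for games with integer feedback \cite{MS22,Mar23}.

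For larger alphabets one can use M\"obius functions, as in Lindstr\"om \cite{Lin71} and Jiang and Polyanskii \cite{JP19}, or the Fourier basis, as in Bshouty \cite{Bsh09}. The proofs in \cite{Bsh09,JP19} distribute the unknowns among the vertices of a Boolean cube, design columns whose transforms have a prescribed leading coefficient, decode along an ordering of the cube, and estimate a sum of Hamming weights to count the rows. The proof in \cite{FWY19} refers to \cite{Bsh09} for the matrix, its correctness, and its size, and then modifies the decoder to accept well-separated real values.

\subsection{Our contributions}

Theorem \ref{thm:main} proves (\ref{eqn:goal}) under the hypotheses of \cite{FWY19}, with a deterministic nonadaptive polynomial time algorithm and explicit constants. The proof uses no outside result. The lower bounds of \cite{FWY19} are separate statements, which we do not revisit.

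The simplification comes from strengthening the induction hypothesis. We need entries in $\{-1,0,1\}$, but in Lemma \ref{lem:matrix} we allow any bound $W$ on the entries. The base case is then positional notation, and the induction step is
\begin{equation}\label{eqn:idea}
    (A,B)\longmapsto\begin{pmatrix}\lceil A/2\rceil&B\\ \lfloor A/2\rfloor&-B\end{pmatrix},
\end{equation}
where $A$ may have entries twice as large as those of $B$. Adding the two blocks of answers cancels $B$ and restores $A$, whatever real values the unknowns take. This step replaces the transform, the design of the columns, and the ordering of the cube. The count of rows becomes the identity $(W\sqrt{2s})^{2s}=(2W\sqrt s)^s(W\sqrt s)^s$. It yields the product $\prod_i d_i$ directly, whereas the size bound quoted in \cite[Theorem 2.5]{FWY19} involves the arithmetic mean of the $d_i$.

Several ingredients are borrowed. Passing to odd parts, rescaling them, and reading separated real numbers as digits all come from \cite{FWY19}. We only shorten that reduction by asking queries in opposite pairs. Positional weights and block-by-block decoding appear in \cite{Bsh09,JP19} and go back to Lindstr\"om. Indeed, unrolling (\ref{eqn:idea}) gives blocks indexed by a Boolean cube, as in those works. The sum and difference pattern is that of \cite{CM66,CW79}, and the order of decoding is the successive cancellation familiar from polar codes \cite{Ari09}. Matrices with larger entries have also been studied before: for binary unknowns, a count of about $s(\log W+\frac12\log s)$ columns appears in \cite{EM12}. Our contribution is the halving step (\ref{eqn:idea}), which we have not seen elsewhere, and the proof built on it.

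\section{Preliminaries}

\subsection{Notation}

We write $K\coloneqq\{-k,\dots,k\}$, where $k\geq1$, and $\log$ for the base $2$ logarithm. Empty products equal $1$. Floors and ceilings of matrices are taken entrywise.

As in \cite{FWY19}, the functions $g_i$ are known, the answers are exact, and the algorithm may tabulate the values $g_i(0),\dots,g_i(2k)$ and compute with them exactly. Polynomial time means a number of arithmetic operations polynomial in $n$ and $k$.

\begin{dfn}[Odd part]
The \emph{odd part} of $h:K\to\mathbb R$ is $h_\odd(t)\coloneqq\frac12(h(t)-h(-t))$.
\end{dfn}

\subsection{Detecting matrices}

\begin{dfn}[Alphabet]
For a positive integer $d$, a \emph{$d$-alphabet} is a nonempty set of real numbers in $[0,d-1]$, any two of which differ by at least $1$.
\end{dfn}

\begin{dfn}[Detecting matrix]
A matrix $Q$ with $n$ columns is \emph{detecting} for alphabets $Z_1,\dots,Z_n$ if every $\bfz\in Z_1\times\dots\times Z_n$ is determined by $Q\bfz$. A \emph{decoder} is an algorithm that computes $\bfz$ from $Q\bfz$.
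\end{dfn}

\section{Algorithms}

We first recover a vector from linear queries with bounded integer coefficients. We then simulate each query with coefficients in $\{-1,0,1\}$ by two distance queries.

\subsection{Algorithm for linear queries}

The smallest example has three unknown bits $u_1,u_2,v$. The queries $u_1+2u_2$ and $v$ determine them, but use a coefficient $2$. Ask instead for $u_1+u_2+v$ and $u_2-v$. The sum of the answers is $u_1+2u_2$, which reveals $u_1$ and $u_2$, and then either answer reveals $v$. The following lemma iterates this trick. Note that its hypothesis omits the last factor $d_n$. This is what lets us split the coordinates into two groups with no rounding loss.

\begin{lem}[Detecting matrices with bounded entries]\label{lem:matrix}
Let $Z_i$ be a $d_i$-alphabet for $1\leq i\leq n$. Let $W$ be a positive integer and let $s\in\{1,2,4,\dots\}$ satisfy
\begin{equation}\label{eqn:budget}
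    d_1d_2\cdots d_{n-1}\leq(W\sqrt s)^s.
\end{equation}
Then $Z_1,\dots,Z_n$ have an $s\times n$ detecting matrix $Q$ with integer entries in $[-W,W]$. Constructing and decoding it take a number of operations polynomial in $s$ and $\sum_i|Z_i|$.
\end{lem}

\begin{proof}
We use induction on $s$, for all $W$ and all lists of alphabets at once.

\paragraph{One row.}
For $s=1$, take $Q=(w_1,\dots,w_n)$ with $w_i\coloneqq d_1\cdots d_{i-1}\leq W$. Since $0\leq z_i\leq d_i-1$,
\begin{equation}
    0\leq\sum_{i<n}w_iz_i\leq\sum_{i<n}(w_{i+1}-w_i)<w_n.
\end{equation}
Hence $z_n\leq Q\bfz/w_n<z_n+1$, so $z_n$ is the largest element of $Z_n$ not exceeding $Q\bfz/w_n$. Subtract $w_nz_n$ and repeat to find $z_{n-1},\dots,z_1$.

\paragraph{From $s$ rows to $2s$ rows.}
The hypothesis for $2s$ reads
\begin{equation}\label{eqn:split}
    d_1\cdots d_{n-1}\leq(W\sqrt{2s})^{2s}=(2W\sqrt s)^s\,(W\sqrt s)^s.
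\end{equation}
Let $m\in\{1,\dots,n\}$ be the largest index with $d_1\cdots d_{m-1}\leq(2W\sqrt s)^s$. If $m<n$, then $d_1\cdots d_m>(2W\sqrt s)^s$, so (\ref{eqn:split}) gives $d_{m+1}\cdots d_{n-1}\leq(W\sqrt s)^s$. By induction there are two integer detecting matrices with $s$ rows: a matrix $A$ for $Z_1,\dots,Z_m$ with entries in $[-2W,2W]$, and a matrix $B$ for $Z_{m+1},\dots,Z_n$ with entries in $[-W,W]$. (If $m=n$, then $B$ has no columns.) Set
\begin{equation}
    Q\coloneqq\begin{pmatrix}\lceil A/2\rceil&B\\ \lfloor A/2\rfloor&-B\end{pmatrix},
\end{equation}
whose entries are integers in $[-W,W]$. Write $\bfz=(\bfu,\bfv)$ with $\bfu$ of length $m$, and let $\bfq_1,\bfq_2$ be the top and bottom halves of $Q\bfz$. Then
\begin{equation}
    \bfq_1+\bfq_2=A\bfu
    \qquad\text{and}\qquad
    \bfq_1-\lceil A/2\rceil\bfu=B\bfv.
\end{equation}
The decoder for $A$ finds $\bfu$ from the first equation, and the decoder for $B$ then finds $\bfv$ from the second.

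\paragraph{Running time.}
For a matrix with $s$ rows, the construction and the decoder each make fewer than $2s$ recursive calls. Every call uses $O(sn)$ operations, apart from one scan of each alphabet in total.
\end{proof}

\subsection{Algorithm for separable distances}

\begin{thm}[Algorithm for separable distances, Theorem 3.4 of \cite{FWY19}]\label{thm:main}
Let $n\geq2$ and $f(\bfx)=\sum_{i=1}^n g_i(|x_i|)$, where the $g_i$ are real-valued. Put $h_i(t)\coloneqq g_i(k-t)$, let $M_i^{\min}$ and $M_i^{\max}$ be the least and greatest values of $(h_i)_\odd$ on $K$, and assume that
\[
    \Delta\coloneqq\min_{1\leq i\leq n}\ \min_{\substack{t,t'\in K\\ t\neq t'}}\bigl|(h_i)_\odd(t)-(h_i)_\odd(t')\bigr|>0.
\]
Let $d_i\coloneqq\lceil(M_i^{\max}-M_i^{\min})/\Delta\rceil+1$. Then a deterministic nonadaptive polynomial time algorithm finds any hidden $\bfy\in K^n$ from at most
\[
    \min\left\{2n,\ \frac{16\log\prod_{i=1}^n d_i}{\log n}\right\}
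\]
values $f(\bfy-\bfx)$ with $\bfx\in K^n$.
\end{thm}

\begin{proof}
The map $\varphi_i(t)\coloneqq((h_i)_\odd(t)-M_i^{\min})/\Delta$ is injective on $K$, and its image $Z_i$ is a $d_i$-alphabet with $2k+1$ elements. So it suffices to find the vector $\bfz$ with $z_i=\varphi_i(y_i)$ and then look up each $y_i$.

\paragraph{Simulating linear queries.}
For $\bfa\in\{-1,0,1\}^n$, query $k\bfa$ and $-k\bfa$. The answers satisfy
\begin{equation}\label{eqn:pair}
    f(\bfy-k\bfa)-f(\bfy+k\bfa)=2\sum_{i=1}^n a_i(h_i)_\odd(y_i)=2\Delta\,(\bfa\cdot\bfz)+2\sum_{i=1}^n a_iM_i^{\min}.
\end{equation}
Indeed, as $|y_i|\leq k$, coordinate $i$ contributes $\pm(g_i(k-y_i)-g_i(k+y_i))$ to the left side when $a_i=\pm1$, and it contributes $0$ when $a_i=0$. Thus for any matrix $Q$ with entries in $\{-1,0,1\}$, two nonadaptive queries per row give $Q\bfz$.

\paragraph{Choosing the matrix.}
Let $L\coloneqq\log\prod_i d_i$, and note that $L\geq n$ because every $d_i\geq2$. Let $s$ be the power of two with $4L/\log n\leq s<8L/\log n$. Then $s\geq4n/\log n\geq\sqrt n$, so
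\begin{equation}
    (\sqrt s)^s\geq n^{s/4}\geq2^L=d_1\cdots d_n.
\end{equation}
If $s<n$, use the matrix and decoder of Lemma \ref{lem:matrix} with $W=1$. Otherwise use the identity matrix. In both cases we find $\bfz$ in polynomial time from $2\min\{n,s\}$ queries.
\end{proof}

No large numbers are hidden in the operation count. The lemma is applied only when $s<n$, so all matrices in the recursion have entries of absolute value below $n$, and the products and thresholds in (\ref{eqn:budget}) are integers of $O(n\log n)$ bits. In particular, when the values of the $g_i$ are rational, the algorithm runs in time polynomial in the bit length of their tables.

\subsubsection{Applications}

The applications in \cite[Corollaries 3.5--3.7]{FWY19} all follow from one estimate on the $d_i$, which we give in Appendix \ref{sec:applications}.

\begin{cor}[Algorithms for $\ell_p$, $M$-estimator, and smooth max queries]\label{cor:applications}
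Let $n\geq2$. A hidden $\bfy\in K^n$ can be found nonadaptively in polynomial time from
\begin{itemize}
    \item $O(\min\{n,n\log(2k)/\log n\})$ queries, for the $\ell_p$ distance with fixed real $0<p<\infty$, and for the $\ell_1$-$\ell_2$, Huber, and Fair losses with fixed parameters;
    \item $O(\min\{n,nk/\log n\})$ queries, for the smooth max $\ln\sum_i e^{|y_i-x_i|}$.
\end{itemize}
\end{cor}

\appendix

\section{Applications of Theorem \ref{thm:main}}\label{sec:applications}

\begin{proof}[Proof of Corollary \ref{cor:applications}]
After raising $\ell_p$ answers to the power $p$ and exponentiating smooth max answers, each distance is separable with all $g_i$ equal to one function $g$. Put $h(t)=g(k-t)$, and suppose that $g(j+1)-g(j)\geq\delta>0$ for all integers $0\leq j<2k$. For integers $-k\leq t<k$,
\[
    h_\odd(t)-h_\odd(t+1)=\frac{g(k-t)-g(k-t-1)}2+\frac{g(k+t+1)-g(k+t)}2\geq\delta.
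\]
So $h_\odd$ is decreasing, $\Delta\geq\delta$, and $M_i^{\max}-M_i^{\min}=g(2k)-g(0)$. Therefore
\begin{equation}\label{eqn:d}
    d_i\leq\frac{g(2k)-g(0)}{\delta}+2.
\end{equation}

\paragraph{$\ell_p$ and $M$-estimator queries.}
The functions $t^p$ for $p\geq1$ and the three losses
\[
    2\bigl(\sqrt{1+t^2/2}-1\bigr),
    \qquad
    \begin{cases}t^2/(2\tau)&t\leq\tau,\\ t-\tau/2&t>\tau,\end{cases}
    \qquad
    c^2\bigl(t/c-\ln(1+t/c)\bigr),
\]
with $\tau,c>0$, are convex and strictly increasing on $[0,\infty)$ and grow at most polynomially. For these take the constant $\delta=g(1)-g(0)$. For $t^p$ with $0<p<1$, take $\delta=p(2k)^{p-1}$, the least value of the derivative on $(0,2k]$. In every case (\ref{eqn:d}) gives $\log d_i=O(\log(2k))$.

\paragraph{Smooth max queries.}
For $g(t)=e^t$ take $\delta=e-1$, so that (\ref{eqn:d}) gives $\log d_i=O(k)$. Both claims now follow from Theorem \ref{thm:main}.
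\end{proof}

\end{document}
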